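# THE PRICE OF ADAPTATION FOR A QUADRATIC FUNCTIONAL ON EXPONENTIAL HERMITE BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\int f^2$ from $n$ copies of $X+\varepsilon$, where $X$ has density $f$ and $\varepsilon$ is Gaussian. The Hermite coefficients of $f$ are assumed to decay geometrically, at a rate $r$. We find the exact order of the minimax quadratic risk. It is $1/n$ above a threshold on $r$, and $n^{-\beta}(\log n)^{-1/2-\beta/4}$ below it, with an explicit $\beta$. Below the threshold a plug-in estimator attains this order, whereas the Hermite and Fourier U-statistics miss it by a power of $n$. We then ask what must be known to attain it. Not knowing $r$ costs nothing, not even a logarithm. Not knowing the scale of the Hermite basis costs a power of $n$ when the noise is large, even if only two scales are possible.

**Key words:** Adaptation; Gaussian deconvolution; Hermite basis; Minimax rate; Quadratic functional.

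## 1. INTRODUCTION

**Bibliographical context.** We observe
$$Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n, \tag{1}$$
under two assumptions.

- (H1) The $X_k$ are i.i.d. with unknown density $f$.
- (H2) The $\varepsilon_k$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known, and are independent of the $X_k$.

The quantity of interest is $\theta(f)=\int_{\mathbb R} f^2$.

Without noise, the optimal rates go back to Bickel and Ritov (1988). When these rates are slower than the parametric one, adapting to the smoothness costs a power of $\log n$ (Efromovich and Low, 1996). Tsybakov (2000) found a similar loss for estimating a very smooth function in a severely ill-posed problem.

In Model (1), Butucea (2007) studied a U-statistic with a Fourier cut-off. Suppose that $\int|f^*(u)|^2e^{tu^2}du$ is bounded, where $f^*$ is the Fourier transform of $f$. The squared error of her estimator is then of order $1/n$ if $t>\sigma^2$, and at most $n^{-2t/(t+\sigma^2)+o(1)}$ otherwise. She gives no lower bound in the second case, and leaves open the cost of adaptation for supersmooth densities.

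Sacko (2024) replaces the Fourier cut-off by a projection on the Hermite basis and selects the dimension from the data. On Sobolev-Hermite balls, his rate under Gaussian noise is logarithmic. He remarks that it becomes polynomial for a Gaussian signal. Gaussian densities, and many of their mixtures, have geometrically decaying Hermite coefficients, which is a main reason for using this basis (Belomestny et al., 2019; Sacko, 2020). This suggests the following question.

> When the Hermite coefficients of $f$ decay geometrically, how well can $\theta(f)$ be estimated in Model (1), and how much must one know about the decay to do that well?

We are not aware of earlier work on this question. The nearest results concern $f$ itself. Lacour (2006) computes the rates of Fourier estimators when signal and noise are both supersmooth, and Kim and Sen (2026) obtain polynomial rates for Gaussian mixtures by maximum likelihood. Wager (2015) treats geometric Hermite ellipsoids in an $n^{-1/2}$-neighbourhood of a known Gaussian density, where the loss is diagonal and the variances are known. Neither property holds here.

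**Contributions.** We work on the balls $\sum_j e^{2rj}a_j^2(f)\le L$, where the $a_j(f)$ are the Hermite coefficients.

1. We determine the minimax risk up to constants (Theorem 3.2). Below the parametric threshold, the estimators of Butucea (2007) and Sacko (2024) lose a power of $n$ for every deterministic choice of their tuning parameter (Proposition 3.3).
2. One estimator attains the minimax order without knowledge of $(r,L)$, and it has no constant to calibrate (Theorem 4.1). The usual logarithmic price is absent.
3. If the ball is known only up to a dilation and the noise is large, every estimator loses a power of $n$ (Theorem 4.2).

Several tools are borrowed. The stability of Hermite functions under Gaussian convolution was used for lower bounds by Kim (2014) and by Polyanskiy and Wu (2021). Meister (2007) used support information to go beyond a Fourier cut-off. Our selection rule is that of Lepski (1990), in the interval form of Goldenshluger and Nemirovski (1997). For linear functionals, Cai and Low (2004) showed that a union of convex classes can be harder than each class.

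**Organization of paper.** Section 2 introduces the classes and the estimator. Section 3 gives the rates and Section 4 treats adaptation. Section 5 compares the exponents numerically, and Section 6 lists what remains open. Proofs are in Section 7 and auxiliary inequalities in the Appendix.

## 2. HERMITE BASIS AND REGULARITY SPACES, METHODOLOGY

### 2.1. Hermite basis and regularity spaces

*2.1.1. Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2(\mathbb R)$, $\star$ for convolution, and $g^*(z)=\int e^{izx}g(x)dx$. The density of $\mathcal N(0,v)$ is $\gamma_v$, and $\gamma_0$ is the Dirac mass. Thus $f_Y=f\star\gamma_{\sigma^2}$. For a random variable $Z$, we set $|Z|_p=(\mathbb E|Z|^p)^{1/p}$.

The letters $c,C$ denote positive constants that do not depend on $n$ or $f$. The symbols $\lesssim$ and $\asymp$ mean inequality and equality up to such constants, for large $n$. We put
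$$N=n(\log n)^{1/4},\qquad \mathcal R_n(\mathcal F)=\inf_{\hat T}\sup_{f\in\mathcal F}\mathbb E_f[(\hat T-\theta(f))^2].$$

*2.1.2. The Hermite basis.* The Hermite functions $(\varphi_k)_{k\ge0}$ form an orthonormal basis of $\mathbb L^2(\mathbb R)$, and $\|\varphi_k\|_\infty\le1$. We use their generating function and Mehler's formula:
$$\sum_k\varphi_k(x)\frac{z^k}{\sqrt{k!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2},\tag{2}$$
$$\sum_kz^k\varphi_k^2(x)=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{1-z}{1+z}x^2\Big),\qquad |z|<1.\tag{3}$$

*2.1.3. Regularity spaces.* Let $a_j(f)=\langle f,\varphi_j\rangle$.

**Definition 2.1** (Exponential Hermite ball). *For $r,L>0$, $\mathcal E(r,L)$ is the set of probability densities $f\in\mathbb L^2(\mathbb R)$ with $\sum_{j\ge0}e^{2rj}a_j^2(f)\le L$.*

For $0<a<b$ and $f=g\star\gamma_a$, put $\|f\|_{a,b}^2=\int|g|^2/\gamma_{(b-a)/2}$. This norm is infinite if no such $g$ exists. A Gaussian integral gives
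$$\|\gamma_v\|_{a,b}^2=\frac{b-a}{2\sqrt{(v-a)(b-v)}},\qquad a<v<b.\tag{4}$$
Set
$$t=\tanh r,\qquad \nu=\frac1{\sinh2r}=\frac{1/t-t}{2},\qquad L_r=\frac{\sqrt{1-e^{-4r}}}{2\sqrt\pi}.$$
The next lemma is a real-variable form of a description due to van Eijndhoven and Meyers (1990).

**Lemma 2.2.** *For $f\in\mathbb L^2(\mathbb R)$, we have $\sum_je^{2rj}a_j^2(f)=L_r\|f\|_{t,1/t}^2$.*

Thus $\mathcal E(r,L)$ consists of the densities $g\star\gamma_t$, with $g$ possibly signed, such that $\int g^2/\gamma_\nu\le L/L_r$. By the Cauchy-Schwarz inequality, the ball is empty if $L<L_r$ and equals $\{\gamma_{t+\nu}\}$ if $L=L_r$. We therefore always assume $L>L_r$.

*2.1.4. The exponent.* Put $A=t+\sigma^2$, $B=A+2\nu$ and $s=t/A$. Define $q\in(0,1)$ and $\tau$ by
$$\frac{(1-q)^2}{q}=\frac A\nu,\qquad \tau=\frac{1-q}{1+q}.$$
Then $B=A(1+q^2)/(1-q)^2$. For $\xi\in[0,1]$, let
$$\lambda(\xi)=\frac{1-q\tau\xi}{q+\tau\xi},\qquad \kappa(\xi)=\frac{1}{\log(1/q)}\log\frac{1+\tau\xi/q}{1-q\tau\xi},\tag{5}$$
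so that $q\lambda(\xi)=q^{\kappa(\xi)}$.

The function $\lambda$ decreases from $1/q$ to $1$. The function $\kappa$ goes from $0$ to $1$ with positive derivative. Also $\kappa''$ has the sign of $q-\lambda$, so $\kappa$ is strictly concave. When $t\le\sigma^2$, that is $2s\le1$, we define
$$\beta=\beta(r)=\kappa(2s),\qquad \rho_n(r)=N^{-\beta/2}(\log n)^{-1/4}.$$
Strict concavity gives
$$\beta<2\kappa(s),\qquad\text{and}\qquad 2s<\beta<1\ \text{ if }\ t<\sigma^2.\tag{6}$$

### 2.2. Methodology

We expand $f$ in a non-orthogonal system. For $\xi\in[0,1]$, with $\lambda=\lambda(\xi)$ and $v_\xi=A(q/\tau+\xi)$, define
$$h_k^\xi(x)=\frac{\lambda^{k/2}}{\sqrt{v_\xi}}\,\varphi_k(\omega_\xi x)\,e^{-\mu_\xi x^2/2},\qquad \omega_\xi^2=\frac{\lambda+q}{2\lambda v_\xi},\qquad \mu_\xi=\frac{\lambda-q}{2\lambda v_\xi}.\tag{7}$$
The values $\xi=0$, $s$ and $1$ correspond to $g$, $f$ and $f_Y$. Define also
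$$\psi_k(y)=\sqrt{\tfrac{1+q}{2}}\;\varphi_k\Big(\frac{y}{\sqrt{2B\tau}}\Big)e^{y^2/(4B)}.$$

**Lemma 2.3.** *(i) For $0\le\xi\le\xi'\le1$, we have $h_k^\xi\star\gamma_{A(\xi'-\xi)}=h_k^{\xi'}$.*

*(ii) Every $f\in\mathcal E(r,L)$ satisfies $f=\sum_kd_kh_k^s$ in $\mathbb L^2(\mathbb R)$, where $d_k=\mathbb E[\psi_k(Y_1)]$ and $|d_k|\le Cq^{k/2}$.*

Let $m$ be the smallest integer with $q^m\le1/N$. For $k<m$, let $k'\in\{m,m+1\}$ have the parity of $k$. Put
$$\tilde\psi_k=\psi_k-\psi_{k'}\mathbf 1_{k\ge m-m^{1/5}},\qquad \hat d_k=\frac1n\sum_{i=1}^n\tilde\psi_k(Y_i).$$
Our estimator is
$$\hat\theta_r=\|\hat f_r\|^2,\qquad \hat f_r=\sum_{k<m}\hat d_kh_k^s.\tag{8}$$
It is defined for every $\sigma>0$. Subtracting $\psi_{k'}$ cancels the peak of $\varphi_k$ near its turning points, which lets us reach the exact order of the risk.

## 3. RATES OF CONVERGENCE

### 3.1. Risk bound for fixed $r$

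For $\xi\in[s,1]$, let $\Delta^\xi=(\hat f_r-f)\star\gamma_{A(\xi-s)}$.

**Proposition 3.1.** *Assume (H1) and (H2). For $f\in\mathcal E(r,L)$, $p\ge2$ and $\xi\in[s,1]$,*
$$\big|\,\|\Delta^\xi\|\,\big|_p\le C\min\{(1-\xi)^{-1},\log n\}^3\,N^{-\kappa(\xi)/2}(\log n)^{-1/4}.$$
*The constant depends only on $\sigma$, $L$, $p$ and a compact subset of $(0,\infty)$ containing $r$.*

If $f=g\star\gamma_t$ and $t\le\sigma^2$, then
$$\hat\theta_r-\theta(f)=2\langle f,\Delta^s\rangle+\|\Delta^s\|^2=2\langle g,\Delta^{2s}\rangle+\|\Delta^s\|^2.\tag{9}$$
By (6), the bound on the quadratic term is smaller than the bound on the linear term by a power of $n$. This is why no U-statistic is needed.

### 3.2. Rate of convergence on exponential Hermite balls

When $\sigma<1$, define $r_c$ by $\tanh r_c=\sigma^2$.

**Theorem 3.2** (Minimax rate). *Assume (H1) and (H2), and let $r>0$, $L>L_r$. Then*
$$\mathcal R_n(\mathcal E(r,L))\asymp\begin{cases}n^{-\beta}(\log n)^{-\frac12-\frac\beta4}&\text{if }\tanh r<\sigma^2,\\[2pt] n^{-1}&\text{if }\tanh r\ge\sigma^2.\end{cases}$$
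*The first rate is attained by $\hat\theta_r$ and the second by $\hat\theta_{r_c}$.*

There is no logarithm at the threshold. The lower bound uses only genuine Gaussian mixtures, with $g\ge0$.

We now turn to the earlier estimators. Let $\hat\theta^F_T$ be the U-statistic of Butucea (2007), which is unbiased for $(2\pi)^{-1}\int_{-T}^T|f^*|^2$. Let $\hat\theta^H_{m,\ell}$ be the U-statistic which is unbiased for $\sum_{j<m}\langle f,\ell^{-1/2}\varphi_j(\cdot/\ell)\rangle^2$. It is defined for $\ell>\sigma$, and $\ell=1$ gives the estimator of Sacko (2024). Put
$$\beta_H=\frac{2\operatorname{artanh}(t/\ell^2)}{\operatorname{artanh}(t/\ell^2)+\operatorname{artanh}(\sigma^2/\ell^2)}.$$

**Proposition 3.3.** *Let $t<\sigma^2<\ell^2$ and $L>L_r$. Then $\beta_H<2s<\beta$, and for every $\delta>0$,*
$$\inf_{m\ge1}\sup_{f\in\mathcal E(r,L)}\mathbb E[(\hat\theta^H_{m,\ell}-\theta(f))^2]\gtrsim n^{-\beta_H-\delta},\qquad \inf_{T>0}\sup_{f\in\mathcal E(r,L)}\mathbb E[(\hat\theta^F_T-\theta(f))^2]\gtrsim n^{-2s-\delta}.$$

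The relative gap is large under strong noise. As $\sigma\to\infty$, we have $q\sim\nu/\sigma^2$, and (5) gives
$$\beta\sim\frac{\log(1+2t/\nu)}{\log\sigma^2},\qquad\text{whereas}\qquad 2s\sim\frac{2t}{\sigma^2}.\tag{10}$$

## 4. ADAPTIVE ESTIMATION

### 4.1. Unknown regularity

Both the dimension and the system (7) depend on $r$, so we select them together. Fix $0<r_0<r_1$ with $\tanh r_1\le\sigma^2$, and consider the grid
$$\mathcal M_n=\{r_1-j/\log n:\ j=0,1,\dots\}\cap[r_0,r_1].$$
For $\varrho\in\mathcal M_n$, set
$$V(\varrho)=\rho_n(\varrho)+n^{-1/2}e^{\sqrt{\log n}},\qquad I_\varrho=[\hat\theta_\varrho-V(\varrho),\ \hat\theta_\varrho+V(\varrho)].$$
Let $\hat r$ be the largest element of $\mathcal M_n$ such that $\bigcap_{\varrho\le\hat r}I_\varrho$ is nonempty. Let $\tilde\theta$ be the point of this intersection closest to $\hat\theta_{r_1}$.

**Theorem 4.1** (Adaptation to the regularity is free). *Assume (H1) and (H2). For every $r\in(r_0,r_1]$ and every $L>L_r$,*
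$$\sup_{f\in\mathcal E(r,L)}\mathbb E[(\tilde\theta-\theta(f))^2]\lesssim\mathcal R_n(\mathcal E(r,L)).$$
*If $\sigma<1$ and $r_1=r_c$, this holds for every $r>r_0$.*

The reason is that the leading term of (9) contains $f$ as a factor. If $f$ is more regular than $\hat\theta_\varrho$ assumes, the random fluctuations of $\hat\theta_\varrho$ shrink along with its bias. The intervals therefore need no logarithmic widening.

### 4.2. Unknown scale

The Hermite basis comes with a unit of length. Changing this unit gives the balls
$$\mathcal E_\ell(r,L)=\{\ell^{-1}f(\cdot/\ell):\ f\in\mathcal E(r,L)\}.$$
Their minimax risk is given by Theorem 3.2, with $\sigma/\ell$ in place of $\sigma$.

**Theorem 4.2** (Adaptation to the scale costs a power of $n$). *Let $r>0$ and $L>L_r$. For every $\ell>1$ close enough to $1$, there is a $\sigma_0$ with the following property. For each $\sigma\ge\sigma_0$, there is a $c>0$ such that*
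$$\mathcal R_n\big(\mathcal E(r,L)\cup\mathcal E_\ell(r,L)\big)\gtrsim n^{c}\max\big\{\mathcal R_n(\mathcal E(r,L)),\ \mathcal R_n(\mathcal E_\ell(r,L))\big\}.$$

## 5. NUMERICAL COMPARISON

Table 1 evaluates the exponents of Section 3. A larger exponent means a smaller risk.

| $\sigma^2$ | Hermite bound $\beta_H$ ($\ell=1$) | Fourier $2s$ | Minimax $\beta$ |
|---|---|---|---|
| 0.9 | 0.543 | 0.714 | 0.793 |
| 1 | estimator undefined | 0.667 | 0.759 |
| 4 | estimator undefined | 0.222 | 0.426 |
| 25 | estimator undefined | 0.039 | 0.237 |

TABLE 1. Exponents of $1/n$ in the quadratic risk, for $\tanh r=1/2$.

## 6. CONCLUDING REMARKS

On exponential Hermite balls, the minimax order for $\theta(f)$ can be reached without knowing the regularity, but in general not without knowing the scale. Two points remain open.

- Theorem 4.2 is proved only for large $\sigma$, and we have not determined the exact exponent on the union.
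- Theorem 4.1 uses a lower bound $r_0$ on the regularity, and also an upper bound $r_1$ when $\sigma\ge1$.

## 7. PROOFS

### 7.1. Proof of Lemmas 2.2 and 2.3

Both lemmas follow from one identity. For the moment, let $q\in(0,1]$ and $M>0$ be arbitrary. For $0<v<M^2/q$, put $\lambda=M^2/v-q$, and let $h_{k,v}$ be the function in (7) with these values of $\lambda$ and $v$. Since $\omega^2+\mu=1/v$ and $\sqrt{2\lambda}\,\omega=M/v$, formula (2) gives
$$\sum_kh_{k,v}(x)\frac{z^k}{\sqrt{k!}}=\sqrt2\,\pi^{1/4}e^{qz^2/2}\gamma_v(x-Mz).$$
Convolving with $\gamma_u$ and differentiating at $z=0$, we obtain
$$h_{k,v}\star\gamma_u=h_{k,v+u},\qquad v+u<M^2/q.\tag{11}$$

*Lemma 2.2.* Take $q=1$ and $M^2=2$. Then $h_{k,1}=\varphi_k$, so $\varphi_k=\phi_{k,r}\star\gamma_t$, where
$$\phi_{k,r}(x)=h_{k,1-t}(x)=(1-t)^{-1/2}e^{rk}\varphi_k(x\cosh r)\,e^{-x^2/(4\nu)}.\tag{12}$$
These functions form a complete orthogonal system of $\mathbb L^2(1/\gamma_\nu)$, with squared norms $e^{2rk}/L_r$. Convolution with $\gamma_t$ is continuous and injective from that space into $\mathbb L^2(\mathbb R)$. The lemma follows.

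*Lemma 2.3.* Take $q$ as in Section 2.1.4 and $M^2=A(1+q^2)/\tau$. Then $M^2/v_\xi-q=\lambda(\xi)$, and (11) gives (i). Substitution in (7) yields
$$\mu_0=\frac1{2\nu},\qquad v_1=B(1-q),\qquad \mu_1=\frac1{2B},\qquad \omega_1^2=\frac1{2B\tau}.$$
Hence the functions $q^{k/2}h_k^0$ form a complete orthogonal system of $\mathbb L^2(1/\gamma_\nu)$, and they all have the same norm.

By Lemma 2.2, $f=g\star\gamma_t$ with $g=\sum d_kh_k^0$ and $\sum q^{-k}d_k^2\le C$. By (i), $f=\sum d_kh_k^s$ and $f_Y=\sum d_kh_k^1$. Finally, $\psi_k\in\mathbb L^2(\mathbb R)$ because $\tau<1$, and $\langle\psi_k,h_l^1\rangle=\delta_{kl}$. Thus $\langle\psi_k,f_Y\rangle=d_k$. ∎

### 7.2. Proof of Proposition 3.1

All constants here are locally bounded in $r$. Note that $m\asymp\log n$ and $q^m\asymp N^{-1}\asymp m^{-1/4}/n$.

*Step 1: variances.* Let $J(y)=f_Y(y)e^{y^2/(2B)}$. We have $f_Y=g\star\gamma_A$ and
$$\gamma_{2\nu}(x)\gamma_A(y-x)=\gamma_B(y)\gamma_{2\nu A/B}(x-2\nu y/B).$$
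So $J(y)$ is a constant multiple of $\big((g/\gamma_{2\nu})\star\gamma_{2\nu A/B}\big)(2\nu y/B)$. Since $\|g/\gamma_{2\nu}\|\le C$, Young's inequality gives $\|J\|+\|J\|_\infty\le C$. Consequently, if $\psi(y)=u(\omega_1y)e^{y^2/(4B)}$, then
$$\mathbb E[\psi^2(Y_1)]=\int u^2(\omega_1y)J(y)dy\le C\min\{\|u\|^2,\ \|u\|\,\|u\|_\infty\}.\tag{13}$$

*Step 2: coefficients.* We claim that
$$|\hat d_k-d_k|_p\le C(m-k)N^{-1/2},\qquad k<m.\tag{14}$$
The bias is at most $|d_{k'}|\le CN^{-1/2}$. By Lemma A.1(i), $\|\psi_k\|_\infty^2\le Cq^{-k}(k+1)^{-1/2}$. Hence
$$\|\tilde\psi_k\|_\infty/n\le CN^{1/2}m^{-1/4}/n\le CN^{-1/2}.$$

If $k\ge m-m^{1/5}$, Lemma A.1(ii) gives $\|\varphi_k-\varphi_{k'}\|_\infty\le C(m-k)m^{-1/4}$. Then (13) gives $\mathbb E[\tilde\psi_k^2(Y_1)]/n\le C(m-k)/N$. If $k<m-m^{1/5}$, then (13) gives
$$\mathbb E[\tilde\psi_k^2(Y_1)]/n\le C/n\le Cm^{1/4}/N\le C(m-k)^2/N.$$
The moment inequality of Appendix A.2 now yields (14).

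*Step 3: summation.* Write $\lambda=\lambda(\xi)$. Since $\mu_\xi/\omega_\xi^2\in[\tau,1]$, Lemma A.1(iii) gives
$$\|h_k^\xi\|\le C\lambda^{k/2}(k+1)^{-1/4}.\tag{15}$$
Set $\hat d_k=0$ for $k\ge m$. By Lemma 2.3, $\Delta^\xi=\sum_k(\hat d_k-d_k)h_k^\xi$. We apply the triangle inequality, and use $k+1\ge m/(m-k)$ for $k<m$:
$$\big|\,\|\Delta^\xi\|\,\big|_p\le C(q\lambda)^{m/2}m^{-1/4}\Big(\sum_{j=1}^mj^{5/4}\lambda^{-j/2}+\sum_{j\ge0}(q\lambda)^{j/2}\Big).$$
The second sum is bounded, because $q\lambda\le q^{\kappa(s)}<1$. The first is at most $C\min\{m,(1-\xi)^{-1}\}^3$, because $\log\lambda\ge c(1-\xi)$. Finally, $(q\lambda)^m\asymp N^{-\kappa(\xi)}$. ∎

### 7.3. Proof of Theorem 3.2

*7.3.1. Upper bounds.* We have $\|g\|\le C$. If $t<\sigma^2$, then (9), (6) and Proposition 3.1 give $|\hat\theta_r-\theta(f)|_2\lesssim\rho_n(r)$. This is the first rate.

If $t\ge\sigma^2$, we may assume $r=r_c$, since the balls are nested. Then $2s=1$, and (6) gives $\big|\,\|\Delta^s\|^2\big|_2=o(n^{-1/2})$.

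Put $c_k=\langle g,h_k^1\rangle$ and $g_m=\sum_{k<m}c_k\psi_k$. Let $\bar\psi_k$ be the empirical mean of $\psi_k$. Then
$$\langle g,\Delta^1\rangle=\frac1n\sum_{i=1}^n\big(g_m(Y_i)-\mathbb Eg_m(Y_1)\big)-\sum_{m-m^{1/5}\le k<m}c_k\bar\psi_{k'}-\sum_{k\ge m}c_kd_k.$$
Let $w(y)=e^{-y^2/(4B)}$. The function $wg_m$ is the orthogonal projection of $wg$ on the span of the $\varphi_k(\omega_1\cdot)$, $k<m$. Hence $\mathbb E[g_m^2(Y_1)]\le\|J\|_\infty\|wg\|^2\le C$, and the first term is $O(n^{-1/2})$ in quadratic mean.

By (15), $|c_k|\le C(k+1)^{-1/4}$. By (13), $|\bar\psi_{k'}|_2\le Cn^{-1/2}$. So the second term is $O(m^{1/5-1/4}n^{-1/2})$ in quadratic mean. The third is $O(q^{m/2})=o(n^{-1/2})$.

*7.3.2. Lower bound for $t\ge\sigma^2$.* Apply the two-point bound of Appendix A.2 to $\gamma_{t+\nu}$ and $\gamma_{t+\nu+n^{-1/2}}$. By (4), both belong to the ball for large $n$. The $\chi^2$-divergence of the observation densities is $O(1/n)$, and the values of $\theta$ differ by at least $cn^{-1/2}$.

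*7.3.3. Lower bound for $t<\sigma^2$.* Let $m$ now be the smallest odd integer with $q^m\le1/N$, and write $\|g\|_*^2=\int g^2/\gamma_\nu$. The functions $h_m^\xi$ are odd. By Lemma A.1(iii),
$$D^2:=\int(h_m^{2s})_+^2\gamma_\nu=\frac12\int(h_m^{2s})^2\gamma_\nu\asymp\lambda(2s)^mm^{-1/2}.$$
Define
$$\eta=q^{m/2}h_m^0,\qquad \bar g=|\eta|+m^{-1/4}\gamma_{2\nu-1/m}+D^{-1}(h_m^{2s})_+\gamma_\nu.$$
The first term of $\bar g$ ensures positivity. The second makes the perturbation $\eta$ hard to detect, and the third makes $\theta$ sensitive to it. Each has bounded $\|\cdot\|_*$-norm, the second by (4). Hence $\int\bar g\le\|\bar g\|_*\le C$.

For a small fixed $\alpha>0$, the functions
$$g_\pm=g_0\pm\alpha\eta,\qquad g_0=\Big(1-\alpha\int\bar g\Big)\gamma_\nu+\alpha\bar g,$$
are probability densities with $\|g_\pm\|_*\le1+C\alpha$. By Lemma 2.2, $f_\pm=g_\pm\star\gamma_t$ belong to $\mathcal E(r,L)$.

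All terms of $g_0$ are even, except the one containing $(h_m^{2s})_+$. Therefore
$$\theta(f_+)-\theta(f_-)=4\alpha q^{m/2}\langle g_0,h_m^{2s}\rangle=4\alpha^2q^{m/2}D\asymp\rho_n(r).$$
The two observation densities differ by $2\alpha q^{m/2}h_m^1$, and both are at least $\alpha m^{-1/4}\gamma_{B-1/m}$. Their $\chi^2$-divergence is thus at most
$$Cq^mm^{1/4}\int\varphi_m^2(x)e^{Cx^2/m}dx.$$
This integral is bounded. On $\{x^2\le6m\}$ the exponential is bounded. Elsewhere we use $\varphi_m^2(x)\le C2^me^{-x^2/3}$, which follows from Lemma A.1(i). The divergence is therefore $O(1/n)$, and the two-point bound applies. ∎

### 7.4. Proof of Proposition 3.3

The inequality $\beta_H<2s$ holds because $\operatorname{artanh}(x)/x$ is increasing, and $2s<\beta$ is part of (6).

Fix $t'>t$ close to $t$. For small $\alpha>0$, both $f_0=\gamma_{t+\nu}$ and $f_1=(1-\alpha)f_0+\alpha\gamma_{t'}$ lie in the ball. Each estimator is a U-statistic with a symmetric kernel $K$ and mean $\|\Pi f\|^2$, where $\Pi$ is an orthogonal projection.

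By the triangle inequality, the absolute bias $\|f-\Pi f\|^2$ is at least $(\alpha/2)^2\|\gamma_{t'}-\Pi\gamma_{t'}\|^2$ at $f_0$ or at $f_1$. By Hoeffding's variance formula, the variance at $f_0$ is at least $2n^{-2}\big(\mathbb E[K^2(Y_1,Y_2)]-\theta(f_0)^2\big)$.

*Hermite case.* Put $r'=\operatorname{artanh}(t'/\ell^2)$ and $r''=\operatorname{artanh}(\sigma^2/\ell^2)$. By (2), the squared coefficient of index $2j$ of $\gamma_{t'}$ is $C\binom{2j}j4^{-j}e^{-4r'j}$.

By (12), $K=\sum_{j<m}U_j\otimes U_j$ with $U_j=\ell^{-1/2}\phi_{j,r''}(\cdot/\ell)$. Lemma A.1(iii) gives
$$\mathbb EK^2=\sum_{j,k<m}\big(\mathbb E[U_jU_k(Y_1)]\big)^2\ge\big(\mathbb E[U_{m-1}^2(Y_1)]\big)^2\ge cm^{-1}e^{4r''m}.$$
So the maximal risk is at least
$$cm^{-1}\big(e^{-4r'm}+n^{-2}e^{4r''m}\big)-Cn^{-2}.$$
Uniformly in $m$, this is at least $n^{-2r'/(r'+r'')+o(1)}$.

*Fourier case.* Here $K(y,y')=(2\pi)^{-1}\int_{-T}^Te^{iu(y-y')+\sigma^2u^2}du$. The squared bias is at least $ce^{-2t'(T+1)^2}$. For $T\ge1$,
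$$\mathbb EK^2=\frac1{4\pi^2}\iint_{[-T,T]^2}e^{\sigma^2(u^2+u'^2)}|f_Y^*(u-u')|^2du\,du'\ge ce^{2\sigma^2(T-1)^2}.$$
Uniformly in $T$, the maximal risk is thus at least $n^{-2t'/(t'+\sigma^2)+o(1)}$.

Letting $t'\downarrow t$ concludes both cases. ∎

### 7.5. Proof of Theorem 4.1

Since the balls are nested, it suffices to treat $r\le r_1$. Let $f\in\mathcal E(r,L)$, $\theta=\theta(f)$ and $D_\varrho=|\hat\theta_\varrho-\theta|$. Let $r_n$ be the largest grid point not exceeding $r$. An index $\varrho$ marks the quantities of Section 2 computed at $\varrho$.

*Step 1: a deterministic inequality.* The function $\beta$ is Lipschitz on $[r_0,r_1]$. Hence the values of $V$ at consecutive grid points have bounded ratios, and
$$\rho_n(\varrho)\le\rho_n(r)N^{C_1(r-\varrho)},\qquad\varrho\le r.\tag{16}$$

Suppose first that $\theta\in I_\varrho$ for all $\varrho\le r_n$. Then $\hat r\ge r_n$ and $|\tilde\theta-\theta|\le2V(r_n)$. If moreover $r=r_1$, then $\tilde\theta$ is the projection of $\hat\theta_{r_1}$ on an interval containing $\theta$, so $|\tilde\theta-\theta|\le D_{r_1}$.

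Otherwise, let $\varrho\le r_n$ be the smallest grid point with $D_\varrho>V(\varrho)$. If it is the first point of the grid, then $\tilde\theta\in I_\varrho$. If not, $\tilde\theta$ and $\theta$ both belong to the preceding interval. In both cases $|\tilde\theta-\theta|\le CD_\varrho$.

Set $Z=2V(r_n)$ if $t<\sigma^2$, and $Z=D_{r_1}$ if $t=\sigma^2$. We have shown that, for every $p\ge3$,
$$(\tilde\theta-\theta)^2\le Z^2+C\sum_{\varrho\le r_n}\frac{D_\varrho^p}{V(\varrho)^{p-2}}.\tag{17}$$
By (6), (16) and Theorem 3.2, $\mathbb EZ^2\lesssim\mathcal R_n(\mathcal E(r,L))$.

*Step 2: the gain from extra regularity.* Let $\varrho\le r$. Then $f\in\mathcal E(\varrho,L)$, so Proposition 3.1 applies at $\varrho$. We still have $f=g\star\gamma_t$ with $t=\tanh r$ and $\|g\|\le C$. Therefore
$$D_\varrho\le C\|\Delta_\varrho^\xi\|+\|\Delta_\varrho^{s_\varrho}\|^2,\qquad \xi=2s_\varrho+\frac{t-t_\varrho}{A_\varrho}=1-\frac{\sigma^2-t}{A_\varrho}.$$
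By compactness, $\kappa_\varrho'$ is bounded away from zero, and so is $2\kappa_\varrho(s_\varrho)-\beta(\varrho)$, by (6). Hence there is a $c_1>0$ such that
$$\min\{\kappa_\varrho(\xi),\ 2\kappa_\varrho(s_\varrho)\}\ge\beta(\varrho)+2c_1(r-\varrho).$$
Proposition 3.1 now gives
$$|D_\varrho|_p\le C_pK_n\,\rho_n(\varrho)N^{-c_1(r-\varrho)},\tag{18}$$
where $K_n=1$ if $t<\sigma^2$, and $K_n=(\log n)^3$ if $t=\sigma^2$.

*Step 3: conclusion.* Choose $p\ge3$ with $c_1p\ge3C_1+1$. The mesh of the grid gives $\sum_{\varrho\le r_n}N^{-(r-\varrho)}\le\sum_{j\ge0}e^{-j}$.

If $t<\sigma^2$, we use $V(\varrho)\ge\rho_n(\varrho)$ with (16) and (18). The sum in (17) then has expectation at most $C\rho_n^2(r)$.

If $t=\sigma^2$, we have $\rho_n(r)\le n^{-1/2}$, and we use $V(\varrho)^{p-2}\ge\rho_n(\varrho)^{p-3}n^{-1/2}e^{\sqrt{\log n}}$. The expectation is then at most $Cn^{-1}K_n^pe^{-\sqrt{\log n}}=o(1/n)$. ∎

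### 7.6. Proof of Theorem 4.2

We build a perturbation with $m$ vanishing moments and split it into two parts, one small in each ball.

Put $a=t$, $b=1/t$, $v=t+\nu$ and $\ell^2=1+\delta$, with $\delta>0$ small. Put also
$$a_1=\ell^2a+\delta^2,\qquad b_1=b-\delta^2,$$
so that $\ell^2a<a_1<v<b_1<b$. By Lemma 2.2 and scaling, the two balls consist of the densities with $\|f\|^2_{a,b}\le L/L_r$ and with $\|f\|^2_{\ell^2a,\ell^2b}\le L/L_r$.

For any $0<a'<b'$, Plancherel's formula on horizontal lines and the Cauchy-Schwarz inequality give, respectively,
$$\|f\|^2_{a',b'}=\frac{b'-a'}{2\pi}\int_{\mathbb C}|f^*(z)|^2e^{a'(\operatorname{Re}z)^2-b'(\operatorname{Im}z)^2}dz,\qquad |f|\le C\|f\|_{a',b'}\,\gamma_{b'}.\tag{19}$$
Here $dz$ is area measure. In particular, $\|f\|_{a,b}\le C\|f\|_{a,b_1}$. Let
$$\Phi(z)=\tfrac12\big(b(\operatorname{Im}z)^2-a(\operatorname{Re}z)^2\big)=\tfrac\nu2|z|^2-\tfrac v2\operatorname{Re}(z^2).$$

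*Step 1: a polynomial.* Let $\mathcal C$ be the circle $\nu|w|^2=1$. The point $u_0=(v+a)^{-1/2}$ lies inside it. The harmonic extension of $\Phi|_{\mathcal C}$ is $\frac12-\frac v2\operatorname{Re}(w^2)$, which equals $au_0^2/2$ at $u_0$. Since $\Phi<0$ on an arc of $\mathcal C$, the harmonic extension of the positive part $\Phi_+$ is strictly larger at $u_0$.

Choose a continuous function on $\mathcal C$ that is symmetric in both axes, strictly below $\Phi_+$, negative at $\pm i\nu^{-1/2}$, and close to $\Phi_+$ in $\mathbb L^1$. Approximate it uniformly by a Fejér sum. We obtain an even polynomial $Q$ with real coefficients such that
$$\operatorname{Re}Q<\Phi_+\ \text{ on }\mathcal C,\qquad Q(\pm i\nu^{-1/2})<0,\qquad Q(u_0)>au_0^2/2.\tag{20}$$
It depends only on $r$.

*Step 2: the perturbation.* For even $m$, write $w=z/\sqrt m$ and define $\eta$ by
$$\eta^*(z)=P(z)e^{-vz^2/2},\qquad P(z)=\big(\sqrt{e\nu}\,w\,(1+\delta Q(w))\big)^m.$$
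Then $\eta$ is real, $\int\eta=0$, and $\eta^*\ge0$ on $\mathbb R$. Moreover,
$$|\eta^*(z)|e^{-\Phi(z)}=|P(z)|e^{-\nu|z|^2/2}=e^{m\Gamma(w)},$$
where
$$\Gamma(w)=\tfrac12\big(1+\log(\nu|w|^2)-\nu|w|^2\big)+\log|1+\delta Q(w)|.$$
The first term of $\Gamma$ is nonpositive and vanishes exactly on $\mathcal C$.

For $\zeta\in\mathbb C$, define $G_\zeta$ by $G_\zeta^*(z)=\exp(-vz^2/2+\nu z\bar\zeta-\nu|\zeta|^2/2)$. The reproducing formula of Bargmann (1961) states that $P(z)=\frac\nu\pi\int_{\mathbb C}P(\zeta)e^{\nu z\bar\zeta-\nu|\zeta|^2}d\zeta$ for every polynomial $P$. It gives
$$\eta=\frac\nu\pi\int_{\mathbb C}P(\zeta)e^{-\nu|\zeta|^2/2}\,G_\zeta\,d\zeta.\tag{21}$$
We have $|G_\zeta^*(z)|^2e^{-2\Phi(z)}=e^{-\nu|z-\zeta|^2}$. Inserting this in (19) and completing the square, we find a constant $C_2\ge1$, independent of small $\delta$, such that
$$\|G_\zeta\|_{a,b_1}\le C_2e^{C_2\delta^2|\zeta|^2},\qquad \|G_\zeta\|_{\ell^2a,\ell^2b}\le C_2e^{-\delta\Phi(\zeta)+C_2\delta^2|\zeta|^2}.\tag{22}$$

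*Step 3: splitting.* Put $\tilde\Gamma=\Gamma+C_2\delta^2|w|^2$. For small $\delta$, we have $\sup\Gamma\le1/4$ and
$$\sup_{\{\Phi\le0\}}\tilde\Gamma<0,\qquad \sup_{\{\Phi\ge0\}}(\tilde\Gamma-\delta\Phi)<0,\qquad \sup_{\mathbb C}\Big(\tilde\Gamma-\frac a4(\operatorname{Re}w)^2\Big)<0.\tag{23}$$
To check (23), note that each of the three functions is at most $-\nu|w|^2/4$ outside a fixed disc. Inside the disc, it has the form $F_0+\delta F_1+O(\delta^2)$ with $F_0\le0$. On the set considered, $F_0$ vanishes only on $\mathcal C\cap\{\Phi\le0\}$, on $\mathcal C\cap\{\Phi\ge0\}$, and at $\pm i\nu^{-1/2}$, respectively. The corresponding $F_1$ is $\operatorname{Re}Q$, $\operatorname{Re}Q-\Phi$ and $\operatorname{Re}Q$, which is negative there by (20). Compactness gives (23).

Let $\eta_1$ and $\eta_2$ be the real parts of the integral (21) restricted to $\{\Phi\le0\}$ and to $\{\Phi>0\}$. Then $\eta=\eta_1+\eta_2$. By (22) and the first two bounds in (23),
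$$\|\eta_1\|_{a,b_1}\to0,\qquad \|\eta_2\|_{\ell^2a,\ell^2b}\to0\qquad(m\to\infty).\tag{24}$$
The third bound gives $|\eta^*(u+iy)|\le e^{-cm}e^{-au^2/4+b_1y^2/2}$. Moving the Fourier inversion integral for $\eta(x)$ to the line $y=-x/b_1$, we get $|\eta|\le Ce^{-cm}\gamma_{b_1}$. Together with (19) and (24), this gives
$$|\eta|+|\eta_1|\le o(1)\,\gamma_{b_1}.\tag{25}$$

*Step 4: the hypotheses.* For $j\in\{0,1\}$ and small $\alpha>0$, set
$$f_j=\Big(1-\alpha+\int\eta_1\Big)\gamma_v+\alpha\gamma_{b_1}+j\alpha(\gamma_{a_1}-\gamma_v)-\eta_1,\qquad \tilde f_j=f_j+\eta.$$
By (25), for large $m$ these are probability densities, bounded below by $\gamma_v/2$. In $\tilde f_j$, the last term $-\eta_1$ is replaced by $\eta_2$.

By (4), $\|\gamma_v\|_{a,b}=1$, and $\|\gamma_v\|_{\ell^2a,\ell^2b}\to1$ as $\delta\to0$. The densities $\gamma_{a_1}$ and $\gamma_{b_1}$ have finite norm in both spaces. Take $\delta$ small, and then $\alpha$ small. By (24), $f_j\in\mathcal E(r,L)$ and $\tilde f_j\in\mathcal E_\ell(r,L)$ for large $m$.

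*Step 5: separation.* The two numbers $\theta(\tilde f_j)-\theta(f_j)$, $j=0,1$, differ by
$$2\alpha\langle\eta,\gamma_{a_1}-\gamma_v\rangle=\frac\alpha\pi\int_{\mathbb R}\eta^*(u)\big(e^{-a_1u^2/2}-e^{-vu^2/2}\big)du.$$
The integrand is nonnegative. Put $\Lambda=\log(1+2t/\nu)$. At $u=u_0\sqrt m$,
$$\frac1m\log\big(\eta^*(u)e^{-a_1u^2/2}\big)=-\frac\Lambda2+\delta\Big(Q(u_0)-\frac{au_0^2}2\Big)+O(\delta^2).$$
By (20), this exceeds $-\Lambda/2$ for small $\delta$. We restrict the integral to $u/\sqrt m$ in a fixed neighbourhood of $u_0$. This gives a constant $c_2>0$ such that, for every large even $m$ and at least one $j$,
$$\big(\theta(\tilde f_j)-\theta(f_j)\big)^2\ge e^{-(\Lambda-c_2)m}.\tag{26}$$
Nothing so far depends on $\sigma$.

*Step 6: indistinguishability.* Write $P(z)=\sum_{k\ge m}p_kz^k$ and $W=v+\sigma^2$, so that $W>\nu$. The derivatives of $\gamma_W$ are orthogonal in $\mathbb L^2(1/\gamma_W)$, with squared norms $k!\,W^{-k}$. The $\chi^2$-divergence between the observation densities under $\tilde f_j$ and $f_j$ is therefore at most
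$$2\sum_{k\ge m}\frac{p_k^2k!}{W^k}\le2\Big(\frac\nu W\Big)^m\sum_k\frac{p_k^2k!}{\nu^k}=2\Big(\frac\nu W\Big)^m\frac{\nu m}\pi\int_{\mathbb C}e^{2m\Gamma(w)}dw\le C\Big(\frac{e\nu}{\sigma^2}\Big)^m.$$
For $\sigma^2>e\nu$, take the smallest even $m$ with $(e\nu/\sigma^2)^m\le1/n$. By (26) and the two-point bound, the minimax risk on the union is at least $cn^{-\beta'}$, where
$$\beta'=\frac{\Lambda-c_2}{\log(\sigma^2/(e\nu))}.$$
By (10), the exponents of both individual balls are equivalent to $\Lambda/\log\sigma^2$ as $\sigma\to\infty$. They both exceed $\beta'$ for large $\sigma$. ∎

## APPENDIX A. AUXILIARY INEQUALITIES

### A.1. Hermite functions

Estimates of the following kind are classical (Askey and Wainger, 1965). We include short proofs.

**Lemma A.1.** *With constants locally uniform in $q\in(0,1)$ and $\delta>0$, for all $k\ge0$ and $x\in\mathbb R$:*

*(i) $q^k\varphi_k^2(x)\le C(k+1)^{-1/2}\exp\big(-\frac{1-q}{1+q}x^2\big)$;*

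*(ii) $\|\varphi_k-\varphi_{k+2}\|_\infty\le C(k+1)^{-1/4}$;*

*(iii) $c(k+1)^{-1/2}\le\int\varphi_k^2(x)e^{-\delta x^2}dx\le C(k+1)^{-1/2}$.*

*Proof.* (i) Put $\tau=(1-q)/(1+q)$. For $z=qe^{i\vartheta}$ with $|\vartheta|\le\pi$, we have $\operatorname{Re}\frac{1-z}{1+z}\ge\tau+c\vartheta^2$. Cauchy's formula applied to (3) gives $q^k\varphi_k^2(x)\le C(1+|x|)^{-1}e^{-\tau x^2}$. This suffices when $x^2\ge\frac k2\log(1/q)$. Otherwise $q^k\varphi_k^2(x)e^{\tau x^2}\le q^{k/2}$.

(ii) Let $j=k+1$. We have $\varphi_j''=(x^2-2j-1)\varphi_j$ and
$$\varphi_{j-1}-\varphi_{j+1}=\sqrt{2/j}\,\varphi_j'+\big(\sqrt{1+1/j}-1\big)\varphi_{j+1}.\tag{27}$$
The function $E=(\varphi_j')^2+(2j+1-x^2)\varphi_j^2$ has derivative $-2x\varphi_j^2$, so $E\le E(0)$. At a maximum of $|\varphi_j'|$ we have $\varphi_j''=0$, and hence $(\varphi_j')^2=E$. By (2), $|\varphi_l(0)|\le C(l+1)^{-1/4}$ for all $l$. With (27), this gives $E(0)\le C\sqrt j$. Thus $\|\varphi_j'\|_\infty\le Cj^{1/4}$, and (27) gives (ii).

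(iii) By (3), these positive integrals are the Taylor coefficients of $(1-z)^{-1/2}\big(1+\delta-(1-\delta)z\big)^{-1/2}$. The second factor is analytic in a disc of radius larger than $1$. By Darboux's method, the coefficients are equivalent to $(2\pi\delta k)^{-1/2}$. Local uniformity follows from monotonicity in $\delta$. ∎

### A.2. Moment inequality and two-point bound

Let $Z_1,\dots,Z_n$ be i.i.d. and bounded, and let $p\ge2$. Integrating Bernstein's inequality gives
$$\Big|\frac1n\sum_{i=1}^n(Z_i-\mathbb EZ_i)\Big|_p\le C_p\Big(\sqrt{\mathbb E[Z_1^2]/n}+\|Z_1\|_\infty/n\Big).$$

Let $f_0,f_1$ be densities such that $\chi^2(f_1\star\gamma_{\sigma^2},f_0\star\gamma_{\sigma^2})\le C_0/n$. Then $\mathcal R_n(\{f_0,f_1\})\ge c\,(\theta(f_1)-\theta(f_0))^2$, where $c>0$ depends only on $C_0$ (Tsybakov, 2009, Theorem 2.2).
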